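# Sub-Linear Submodular Maximization at $n/k$ Queries per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations are needed to maximize a monotone submodular function when something is known, or can be learned, about where its good solutions lie. Without such knowledge, choosing $k$ out of $n$ items takes nearly $n$ queries. The standard remedy is to shrink the ground set, which fails when different users want different items.

We show that shrinking is not necessary. For any family of $m$ candidate solutions and any monotone submodular function, $\tilde O((n/k)\log m)$ queries yield a $1-1/e-\epsilon$ fraction of the value of the best candidate. The result extends to all matroids. When functions arrive from an unknown distribution, $\log m$ can be replaced in the long run by the mutual information between a function and a good solution for it. The query bound is optimal up to logarithmic factors, and any ratio above $1-1/e$ can require $m^{\Omega(1)}$ queries. We also characterize the families for which a constant ratio is attainable with polylogarithmically many queries.

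## 1. Introduction

Recommender systems and summarization services maximize many related submodular functions over one ground set. Stan et al. (2017) asked whether experience with earlier functions allows a new one to be maximized with sublinear effort. They proposed to learn a small reduced ground set, and proved that one exists when the functions are Lipschitz over a metric space with a small cover. They also gave a distribution for which none exists. This leaves the underlying question open: what kind of prior knowledge makes sublinear maximization possible?

We answer this question for query complexity. What matters is the number of bits needed to describe a good solution, and each bit costs about $n/k$ queries. Our algorithm, PivotWeights, competes with $m$ candidate solutions using $\tilde O((n/k)\log m)$ queries, even when the candidates together use every item. It needs no smoothness assumption and no model of the function. For example, selecting one percent of a data set against polynomially many candidates takes $O(\log^2 n)$ queries. To our knowledge, the best previous bound was $O(\min\{m,n\})$, obtained by evaluating all the candidates or ignoring them.

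The same algorithm learns an unknown distribution while serving it, without solving any training function in full. We complement these results with lower bounds, which show that neither the query bound nor the ratio can be improved substantially. For each individual family of candidates, we further determine the query complexity of a constant approximation up to a square and logarithmic factors.

**Related work** Ground set reduction rests on the two-stage problem of Balkanski et al. (2016), which has also been studied in streaming (Mitrovic et al., 2018) and online (Nikolaou et al., 2025) forms. In these works a new function is optimized from scratch over the retained items.

Without prior knowledge, nearly linearly many queries give ratio $1-1/e-\epsilon$ for cardinality constraints (Mirzasoleiman et al., 2015) and for matroids (Terao, 2026). Kuhnle (2021) and Li et al. (2022) proved an $\Omega(n/k)$ lower bound for any constant ratio, which Peng & Rubinstein (2025) raised to $\tilde\Omega(n)$. Our bounds cover the whole range between these two values. Quantum queries offer a different way below $n$ (Jiang et al., 2026).

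Closest in spirit is contextual submodular prediction. Ross et al. (2013) obtain regret that depends logarithmically on the number of policies, but their updates use the marginal gain of every item or policy. Foster & Rakhlin (2021) assume that the utilities belong to a learnable class. Entropy as a target cost appears in self-improving algorithms (Ailon et al., 2011), and rate–distortion benchmarks appear in bandit learning (Russo & Van Roy, 2022).

PivotWeights builds on three known ideas. Its update is modeled on EXP4 (Auer et al., 2002). Its search direction is the non-oblivious gradient of Zhang et al. (2022), which descends from Filmus & Ward (2014); Nikolaou & Terzi (2026) combine a gradient of this kind with exponential weights over single items. Sampling a gradient coordinate by binary search was used for submodular minimization by Chakrabarty et al. (2017). The sources of our lower bound techniques are credited in the appendix.

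## 2. Problem Setup

Let $\Omega$ be a set of $n$ items. The feasible sets $\mathcal I$ are the independent sets of a known loopless matroid with rank function $\mathrm{rk}$ and rank $r$. We write $\mathcal I(S)$ for the feasible subsets of $S$. Under a cardinality constraint, $r=k$.

All objectives $f$ are monotone and submodular, with $f(\emptyset)=0$. We call $f$ *bounded* if $f\le1$, as in Stan et al. (2017). A *value query* returns $f(A)$ for any $A\subseteq\Omega$, feasible or not. A *threshold query* returns only whether $f(A)\ge u$ for a chosen $u$. The notation $\tilde O$ hides powers of $\log n$ and treats accuracy parameters as constants.

Let $P$ be the matroid polytope. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each item $v$ independently with probability $x(v)$. The *covering number* $\chi(S)$ is the least number of feasible sets that cover $S$. Under a cardinality constraint it equals $\lceil |S|/k\rceil$. We use two standard facts.

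- **Covering** (Edmonds, 1965). For nonempty $S$, we have $\chi(S)=\max_{\emptyset\ne U\subseteq S}\lceil |U|/\mathrm{rk}(U)\rceil$. Equivalently, $\chi(S)$ is the least positive integer $L$ with $\mathbf 1_S/L\in P$.
- **Rounding** (Calinescu et al., 2011). Given $x\in P$, randomized pipage rounding returns $T\in\mathcal I$ with $\mathbb E f(T)\ge F(x)$. It takes polynomial time and does not query $f$.

Prior knowledge is represented by a family $\mathcal H\subseteq\mathcal I$ with nonempty union. An algorithm is *$\alpha$-competitive with $\mathcal H$* if, for every $f$, its output $T\in\mathcal I$ satisfies
$$\mathbb E f(T)\ge\alpha\max_{O\in\mathcal H}f(O).$$
The output need not belong to $\mathcal H$. Let $Q_\alpha(\mathcal H)$ be the least worst-case number of value queries of such an algorithm, counting the output as a final query.

**Special cases.** Taking $\mathcal H=\mathcal I$ gives ordinary submodular maximization. Taking $\mathcal H=\mathcal I(S)$ gives maximization over a reduced ground set $S$. Another natural choice is the list of solutions found for past users.

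**The general case.** Suppose that $f$ is drawn from a distribution $\mathbb D$ over bounded functions. Define
$$V(R)=\sup\{\mathbb E f(O): I(f;O)\le R\}.$$
The supremum is over random feasible sets $O$ jointly distributed with $f$, and $I$ is mutual information in nats. Thus $V(0)$ is the value of the best fixed set, and $V(R)$ increases to $\mathrm{OPT}=\mathbb E\max_{T\in\mathcal I}f(T)$. Choosing the best member of a family of size $m$ is one rule with $I(f;O)\le\ln m$.

## 3. Sub-Linear Probabilistic Maximization

We begin with a known family of candidates.

**Theorem 1.** *Let $\mathcal H\subseteq\mathcal I$ have $m$ members, let $\chi=\chi(\bigcup\mathcal H)$, and let $\epsilon\in(0,1)$. For every bounded $f$, an expected number*
$$O\big(\epsilon^{-2}\,\chi\,\log(2m)\,\log(2r)\big)$$
*of threshold queries suffices to find $T\in\mathcal I$ with*
$$\mathbb E f(T)\ge(1-1/e)\max_{O\in\mathcal H}f(O)-\epsilon .$$
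*With value queries and an additional factor $O(\log(2\chi))$, one can be $(1-1/e-\epsilon)$-competitive with $\mathcal H$ on all functions, bounded or not.*

Under a cardinality constraint, a reduced ground set of size $\ell\ge k$ has $\chi=\lceil\ell/k\rceil$ and $\ln m\le k\ln(e\ell/k)$. Theorem 1 then gives the familiar $\tilde O(\ell)$ queries. It also applies where reduction is impossible.

**A bad example for reduction.** Suppose that $\mathcal H$ consists of $k$-sets covering all items equally often. Draw $O$ uniformly from $\mathcal H$ and let $f(A)=|A\cap O|/k$. A reduced ground set $S$ retains expected value $|S|/n$, so any useful one has linear size. If $k=n/100$ and $m=n^{10}$, evaluating all candidates costs still more. Theorem 1 uses $O(\log^2n)$ queries, for these functions and for all others.

The next theorem removes the need to know the candidates.

**Theorem 2.** *Fix a nonempty $S\subseteq\Omega$, a rate $R\ge0$ and $\epsilon\in(0,1)$. There is an algorithm that serves bounded functions $f_1,f_2,\dots$ in order, makes*
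$$O\big(\epsilon^{-2}\,\chi(S)\,(R+1)\,\log(2r)\big)$$
*threshold queries to each in expectation, and outputs $T_i\in\mathcal I$ before $f_{i+1}$ arrives. It has the following guarantee whenever the functions are independent draws from any distribution $\mathbb D$.*

*Let $O\in\mathcal I(S)$ be jointly distributed with $f\sim\mathbb D$, take at most $m$ values, and satisfy $I(f;O)\le R$. Then, for every $N$ with $N\ge m\ln(N|\mathcal I(S)|)$,*
$$\frac1N\sum_{i=1}^N\mathbb E f_i(T_i)\ge(1-1/e)\,\mathbb E f(O)-\epsilon .$$

The condition on $N$ holds after $O(mr\log(2n))$ functions. With $S=\Omega$, the long-run value is therefore at least $(1-1/e)V(R)-\epsilon$.

Conversely, consider any procedure that knows $\mathbb D$ and asks $q$ arbitrary yes/no questions about $f$. Its output satisfies $I(f;T)\le q\ln2$, so its value is at most $V(q\ln2)$. One universal algorithm thus recovers a $1-1/e$ fraction of that value, less $\epsilon$, with $\tilde O(\chi(\Omega)(q+1))$ threshold queries. When $k=\Omega(n)$, the overhead is logarithmic for every distribution.

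**Sufficient conditions for sublinear cost.** In each of the following models, we obtain value $(1-1/e)\mathrm{OPT}-O(\epsilon)$ with $d\cdot\chi(\Omega)$ queries, up to logarithmic factors.

- *User features.* Let $f=f_u$ for an unobserved $u\in[0,1]^d$, with $|f_u(T)-f_{u'}(T)|\le\lambda\|u-u'\|_\infty$ on feasible sets. Divide the cube into $\lceil2\lambda/\epsilon\rceil^d$ equal cells and keep an optimal set for one point of each cell. This loses at most $\epsilon$, so Theorem 2 applies with $R=d\ln\lceil2\lambda/\epsilon\rceil$.
- *Item features.* Let $f(T)=\Phi(\sum_{v\in T}\phi(v))$, where the features $\phi(v)\in\{0,\dots,B\}^d$ are known. The map $\Phi$ is unknown, and arbitrary provided that $f$ is monotone submodular. One feasible set for each attainable feature sum gives a family that contains an optimum. Theorem 1 applies with $m\le(rB+1)^d$.

**Necessary conditions.** A large family can still be easy if its members fit into a few small reduced ground sets. For an integer $L\ge1$, call $C$ an *$L$-container* if $\chi(C)\le L$. Let $h_L(\mathcal H)$ be the logarithm of the least number of $L$-containers such that every member of $\mathcal H$ lies inside one of them.

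**Theorem 3.** *For every matroid and every family $\mathcal H$, with $\chi=\chi(\bigcup\mathcal H)$, we have*
$$Q_{1/(2L)}(\mathcal H)=O\big(L\,\chi\,(1+h_L(\mathcal H))\log^2(2\chi r)\big).$$
*Conversely, for every $\alpha\in(0,1]$,*
$$Q_\alpha(\mathcal H)\ge\frac{\alpha^2\chi}{8}
\qquad\text{and}\qquad
Q_\alpha(\mathcal H)=\Omega\!\left(\frac{\alpha^2\,h_{\lceil4/\alpha\rceil}(\mathcal H)}{\log^2(2r)}\right).$$

Hence a constant ratio is attainable with polylogarithmically many queries if and only if $\chi$ and $h_L$ are polylogarithmic for some constant $L$. Moreover, any constant-ratio algorithm with $q$ queries can be replaced by PivotWeights with a constant ratio and $\tilde O(q^2)$ queries.

Finally, we show that Theorem 1 is nearly optimal, already for a cardinality constraint with $n=\chi k$. For $d$ dividing $k$, split $\Omega$ into $d$ blocks, each made of $\chi$ groups of $k/d$ items. Let $\mathcal B$ consist of the $m=\chi^d$ sets that take one group from each block.

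**Theorem 4.**

*(a) If $\alpha\in(0,1]$ and $\chi\ge16/\alpha$, then*
$$Q_\alpha(\mathcal B)=\Omega\!\left(\frac{\alpha^4\chi d}{\log(\chi d)}\right)=\Omega\!\left(\frac{\alpha^4\chi\log m}{\log^2(\chi\log m)}\right).$$

*(b) If $\delta\in(0,1/6)$ and $\chi\ge(e\ln(1/\delta)/\delta)^2$, then $Q_{1-1/e+2\delta}(\mathcal B)\ge\delta\, m^{\delta/2}$.*

*(c) Fix $\alpha\in(0,1]$ and an integer $\chi>2/\alpha$. For infinitely many $k$, some family $\mathcal H$ of $(\log k)^{O(1)}$ feasible sets has $Q_\alpha(\mathcal H)=\Omega(\log k)$.*

Part (c) shows that the factor $\log(2r)$ in Theorem 1 cannot be replaced by $o(\log r/\log\log r)$. Theorems 1–4 are proved in the appendix, with the upper bounds derived from Theorem 5 below.

## 4. Algorithm

PivotWeights works on a nonempty set $S\subseteq\Omega$, with $\chi=\chi(S)$. It runs for $K$ rounds on bounded functions $f_1,\dots,f_K$, which are fixed in advance and may repeat. It is given a finite set $J$ of experts and a prior $\pi$ on $J$. In round $t$, expert $j$ proposes a predetermined $L$-container $C_t^j\subseteq S$. In the simplest use, all the functions are equal, $L=1$, and each expert always proposes the same candidate.

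**Algorithm 1** PivotWeights, with parameter $\gamma\in(0,1)$

Set $\eta=\gamma/\chi$ and $w_j=\pi(j)$ for all $j\in J$. For $t=1,\dots,K$:

1. Set $z_t=\dfrac{\sum_j w_j\mathbf 1_{C_t^j}}{L\sum_j w_j}$ and $x_t=(1-\gamma)z_t+\eta\mathbf 1_S$.
2. Round $x_t$ to a feasible set $T_t$.
3. Draw $u$ and $(u_v)_{v\in S}$ independently and uniformly from $(0,1)$. Put $s_v=u_v/x_t(v)$, and list the items with $s_v\le1$ in increasing order of $s_v$.
4. By binary search, find the shortest prefix $A$ of the list with $f_t(A)\ge u$. If it exists, call its last item $p$ the *pivot*.
5. Set $\hat g_t=\dfrac{e^{s_p-1}}{x_t(p)}\mathbf 1_{\{p\}}$, or $\hat g_t=0$ if there is no pivot.
6. Multiply each $w_j$ by $\exp\big(\eta\langle\hat g_t,\mathbf 1_{C_t^j}\rangle/L\big)$.

**Why does PivotWeights work?** The random threshold selects an item with probability equal to its marginal contribution along the list. This single item gives evidence about all the experts at once, since each expert that proposed it gains weight. The feasible point $\mathbf 1_S/\chi$ explores every item simultaneously, so the importance weight $1/x_t(p)$ never exceeds $\chi/\gamma$. The problem therefore behaves like a bandit with $\chi$ arms, however many items there are.

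**Theorem 5.** *For every distribution $\rho$ on $J$, which may depend on the functions,*
$$\sum_{t=1}^K\mathbb E f_t(T_t)\ \ge\ \frac{(1-\gamma)(1-1/e)}{L}\sum_{t=1}^K\mathbb E_{j\sim\rho}f_t(C_t^j)-\frac{\chi}{\gamma}\,\mathrm{KL}(\rho\|\pi).$$
*Each round makes at most $\lceil\log_2(|S|+1)\rceil$ threshold queries, and at most $1+\log_2(r+1)$ in expectation.*

Our sublinear bounds count function evaluations. The remaining computation is polynomial for an explicitly listed family, while the implementation we give for Theorem 2 takes exponential time. The total length of the queries cannot be sublinear in general: to handle the functions $\mathbb 1[o\in A]$, a constant-ratio algorithm must name a constant fraction of the items in $\bigcup\mathcal H$.

## 5. Analysis

We show that the pivot gives an unbiased estimate of a suitable gradient, and then analyze the weights along every sample path.

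**Proof of Theorem 5.** The point $x_t$ is a convex combination of the points $\mathbf 1_{C_t^j}/L$ and $\mathbf 1_S/\chi$, so it lies in $P$. A list of length $b$ is searched with $\lceil\log_2(b+1)\rceil$ queries. Since $b\le|S|$ and $\mathbb E b=\mathbb E\sum_vx_t(v)\le r$, the query bounds follow, the second by Jensen's inequality.

*The estimate.* Fix a round, condition on the past, and drop the index $t$. All vectors are indexed by $S$. The variable $s_v$ has density $x(v)$ on $(0,1)$. Given $s_v=s$, the set $A$ of items listed before $v$ contains each $v'\ne v$ independently with probability $sx(v')$. By monotonicity, $v$ is the pivot exactly when $f(A)<u\le f(A\cup\{v\})$. This event has probability
$$\mathbb E[f(A\cup\{v\})-f(A)]=\partial_vF(sx).$$
Consequently,
$$\mathbb E\hat g=g:=\int_0^1e^{s-1}\nabla F(sx)\,ds. \tag{1}$$

*The gradient inequality.* This step is the argument of Zhang et al. (2022). For all sets $A,C\subseteq S$, monotonicity and submodularity give
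$$\sum_{v\in C}\big[f(A\cup\{v\})-f(A\setminus\{v\})\big]\ge f(A\cup C)-f(A)\ge f(C)-f(A).$$
Averaging over $A$ yields $\langle\nabla F(sx),\mathbf 1_C\rangle\ge f(C)-F(sx)$. Put $\Gamma=\int_0^1e^{s-1}F(sx)\,ds\ge0$. Then
$$\langle g,\mathbf 1_C\rangle\ge(1-1/e)f(C)-\Gamma .$$
Integration by parts, with $F(0)=0$, gives $\langle g,x\rangle=F(x)-\Gamma$. For every $\beta\in[0,1]$ we conclude that
$$F(x)\ge\langle g,x\rangle+\beta\Gamma\ge\beta(1-1/e)f(C)+\langle g,x-\beta\mathbf 1_C\rangle. \tag{2}$$

*The weights.* Let $W_t$ be the total weight before round $t$, so that $W_1=1$. Suppose that round $t$ has a pivot $p$, and put $a=\eta\hat g_t(p)$. Then $a\,x_t(p)\le\eta\le x_t(p)$, and hence $a\le1$. For $y\in[0,1]$ we have $e^{ay}\le1+ay+a^2y$. Averaging this over the experts gives
$$\ln\frac{W_{t+1}}{W_t}\le a\,z_t(p)+a^2z_t(p).$$
Since $(1-\gamma)\,a\,z_t(p)\le a\,x_t(p)\le\eta$, it follows that
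$$(1-\gamma)\ln\frac{W_{t+1}}{W_t}\le a\big[(1-\gamma)z_t(p)+\eta\big]=\eta\langle\hat g_t,x_t\rangle. \tag{3}$$
If there is no pivot, the two outer expressions in (3) are both zero.

On the other hand, Jensen's inequality gives
$$\ln W_{K+1}\ge\frac{\eta}{L}\sum_t\mathbb E_{j\sim\rho}\langle\hat g_t,\mathbf 1_{C_t^j}\rangle-\mathrm{KL}(\rho\|\pi).$$
Sum (3) over the rounds and set $\beta=(1-\gamma)/L$. On every sample path,
$$\sum_t\mathbb E_{j\sim\rho}\langle\hat g_t,\,x_t-\beta\mathbf 1_{C_t^j}\rangle\ge-\mathrm{KL}(\rho\|\pi)/\eta .$$
Now take expectations. The point $x_t$ is determined by the past, so (1) lets us replace $\hat g_t$ by $g_t$. Applying (2), and then $\mathbb E f_t(T_t)\ge\mathbb E F_t(x_t)$, proves the theorem. □

## 6. Conclusions

A small ground set is only one form of useful prior knowledge. Each bit needed to describe a good solution can be obtained with about $\chi$ queries at ratio $1-1/e$, and both this price and this ratio are essentially optimal. Two questions remain open. The first is to close the quadratic gap in Theorem 3 for individual families. The second is to identify the distributions for which the guarantee of Theorem 2 can be reached in polynomial time.

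## References

Ailon, N., Chazelle, B., Clarkson, K., Liu, D., Mulzer, W., and Seshadhri, C. Self-improving algorithms. *SIAM J. Comput.*, 2011.

Arias-Castro, E., Candès, E., and Davenport, M. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Balkanski, E., Krause, A., Mirzasoleiman, B., and Singer, Y. Learning sparse combinatorial representations via two-stage submodular maximization. In *ICML*, 2016.

Braverman, M., Kol, G., Moran, S., and Saxena, R. Near optimal distributed learning of halfspaces for two parties. In *COLT*, 2021.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chakrabarty, D., Lee, Y. T., Sidford, A., and Wong, S. C. Subquadratic submodular function minimization. In *STOC*, 2017.

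Edmonds, J. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 1965.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

Foster, D. and Rakhlin, A. On submodular contextual bandits. arXiv:2112.02165, 2021.

Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

Jiang, Y., Sun, X., Yao, P., Ye, Z., Zhang, J., and Zhang, Z. Quantum submodular maximization. arXiv:2610.04560, 2026.

Kuhnle, A. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021.

Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

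Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., and Krause, A. Lazier than lazy greedy. In *AAAI*, 2015.

Mitrovic, M., Kazemi, E., Zadimoghaddam, M., and Karbasi, A. Data summarization at scale: A two-stage submodular approach. In *ICML*, 2018.

Nemhauser, G. and Wolsey, L. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

Nikolaou, I., Stouras, M., Ioannidis, S., and Terzi, E. Online two-stage submodular maximization. arXiv:2510.19480, 2025.

Nikolaou, I. and Terzi, E. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

Peng, B. and Rubinstein, A. A near linear query lower bound for submodular maximization. In *ICML*, 2025.

Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. In *ICML*, 2013.

Russo, D. and Van Roy, B. Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*, 2022.

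Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

Stan, S., Zadimoghaddam, M., Krause, A., and Karbasi, A. Probabilistic submodular maximization in sub-linear time. In *ICML*, 2017.

Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

## A. Omitted Proofs

**Proof of Theorem 1.** For later use, we treat any list of $m$ $L$-containers inside a set $S$, with $\chi=\chi(S)$. The theorem is the case $L=1$ and $S=\bigcup\mathcal H$. Let $f^*$ be the largest value of a listed container.

Run PivotWeights on $f$ with one expert per container, the uniform prior, $\gamma=\epsilon/2$ and $K=\lceil4L\chi\ln(2m)/\epsilon^2\rceil$. Return a uniformly random $T_t$. Applying Theorem 5 with $\rho$ concentrated on the best container gives
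$$\mathbb E f(T)\ge\big((1-1/e)f^*-\epsilon\big)/L. \tag{4}$$

For the multiplicative guarantee, partition $S$ into $\chi$ feasible sets, query them, and let $M$ be the largest value found. Subadditivity gives $f^*\le\chi M$, so we may assume $M>0$. For each $B\in\{M,2M,\dots,2^{\lceil\log_2\chi\rceil}M\}$, run the procedure above on the bounded function $\min\{f,B\}/B$ with accuracy $\epsilon/2$. Return the best of these outputs and the $\chi$ sets of the partition.

If $f^*\le M$, a set of the partition suffices. Otherwise some $B$ lies in $[f^*,2f^*]$, and (4) gives expected value at least $(1-1/e-\epsilon)f^*/L$. □

**Proof of Theorem 2.** Let $D=|\mathcal I(S)|$. The experts are all sequences $(O_1,\dots,O_N)\in\mathcal I(S)^N$, with the Pólya urn prior
$$\pi(O_1,\dots,O_N)=\prod_{i=1}^N\frac{|\{i'<i:O_{i'}=O_i\}|+1/D}{i}.$$
Take $L=1$ and $\gamma=\epsilon/2$. Spend $K_0=\lceil4\chi(S)(R+1)/\epsilon^2\rceil$ consecutive rounds on each $f_i$, during which every expert proposes its $i$th set. Serve $f_i$ with the set from a uniformly random one of these rounds. Up to that time, the updates involve only $O_1,\dots,O_i$. Summing out the later coordinates shows that the algorithm does not depend on $N$.

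Let $\nu$ be the law of $O$, and let $\rho_f$ be its conditional law given $f$. Consider a sequence of sets from the support of $\nu$ whose distinct entries have multiplicities $N_1,\dots,N_{m'}$, where $m'\le m$. Then
$$\pi(O_1,\dots,O_N)\ge D^{-m}\frac{\prod_a(N_a-1)!}{N!}\ge(DN)^{-m}\frac{\prod_aN_a!}{N!}\ge(DN)^{-m}\prod_i\nu(O_i).$$
The last step holds because the $N!/\prod_aN_a!$ rearrangements of the sequence are equally likely under $\nu^{\otimes N}$.

Condition on the functions and take $\rho=\rho_{f_1}\otimes\dots\otimes\rho_{f_N}$. Since $\mathbb E\,\mathrm{KL}(\rho_f\|\nu)=I(f;O)$, averaging over the functions gives
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\le NR+m\ln(DN)\le N(R+1).$$
Apply Theorem 5 and divide by $NK_0$. The additive loss is at most $\gamma+\chi(S)(R+1)/(\gamma K_0)\le\epsilon$. □

**Proof of Theorem 3.** Let $S=\bigcup\mathcal H$, so that $|S|\le\chi r$. For the upper bound, intersect an optimal collection of $L$-containers with $S$. Apply the multiplicative guarantee from the proof of Theorem 1 with $\epsilon=1/10$, using the worst-case query count of Theorem 5.

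For the lower bounds, fix an $\alpha$-competitive algorithm with $q$ queries.

*Covering number.* We hide a single valuable item, in the spirit of the $\Omega(n/k)$ bounds of Kuhnle (2021) and Li et al. (2022). By the covering theorem, some nonempty $U\subseteq S$ has $|U|/\mathrm{rk}(U)\ge\chi/2$. Draw $o$ uniformly from $U$ and define
$$f_o(A)=\min\Big\{1,\ \frac{\alpha|A\cap U|}{2\,\mathrm{rk}(U)}+\mathbb 1[o\in A]\Big\}.$$
Some member of $\mathcal H$ contains $o$ and has value $1$. Let $f_0$ be the same function without the indicator. It is at most $\alpha/2$ on feasible sets.

Run the algorithm on $f_0$. A query $A$ has $f_o(A)\ne f_0(A)$ only if $o\in A$ and $|A\cap U|<2\,\mathrm{rk}(U)/\alpha$. This has probability at most $4/(\alpha\chi)$. If no query differs, the run on $f_o$ is identical and its output has value at most $\alpha/2$. Hence $\alpha\le\alpha/2+4q/(\alpha\chi)$, which gives $q\ge\alpha^2\chi/8$.

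*Containers.* We extract containers from the algorithm by boosting (Freund & Schapire, 1997). Families of containers play a related role in the communication protocols of Braverman et al. (2021).

Put $t=\lceil(16/\alpha)\ln(2r)\rceil$. Consider the additive functions $w$ that are supported on some $O\in\mathcal H$ and whose nonzero weights belong to $\{1,1/2,\dots,2^{-t}\}$. Their values are multiples of $2^{-t}$ in $[0,r]$. For each random seed, the algorithm therefore has at most $D=(r2^t+1)^q$ different outputs on these inputs. Let $\nu$ be the distribution obtained by drawing a seed and then one of its outputs uniformly.

For such a $w$, every set has value at most $w(O)$. The algorithm thus returns value at least $\frac\alpha2w(O)$ with probability at least $\alpha/2$, and so
$$\Pr_{T\sim\nu}\big[w(T)\ge\tfrac\alpha2w(O)\big]\ge\frac{\alpha}{2D}. \tag{5}$$

Draw $T_1,\dots,T_t$ independently from $\nu$. Let $c(v)$ count those that contain $v$, and set $C=\{v:c(v)\ge\alpha t/4\}$. Since $\frac\alpha4\mathbf 1_C\le\frac1t\sum_i\mathbf 1_{T_i}\in P$, the set $C$ is a $\lceil4/\alpha\rceil$-container.

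Fix $O\in\mathcal H$. Start with unit weights on $O$, and after the $i$th draw halve the weights in $T_i$. By (5), with probability at least $p=(\alpha/(2D))^t$, every draw captures an $\alpha/2$ fraction of the current weight. In that event the total weight shrinks by a factor of at most $1-\alpha/4$ at each step. Every $v\in O$ then satisfies
$$2^{-c(v)}\le re^{-\alpha t/4}\le e^{-3\alpha t/16}.$$
This forces $c(v)\ge\alpha t/4$, so $\Pr[O\subseteq C]\ge p$.

Take $\lceil|S|/p\rceil$ independent copies of $C$. A given $O$ lies in none of them with probability at most $e^{-|S|}$. As $|\mathcal H|\le2^{|S|}$, some outcome covers the entire family. Using $|S|\le\chi r\le8qr/\alpha^2$, we obtain
$$h_{\lceil4/\alpha\rceil}(\mathcal H)\le\ln(2|S|)+t\ln(2D/\alpha)=O(qt^2).\qquad\square$$

**Proof of Theorem 4(a).** We adapt the adaptive sensing argument of Arias-Castro et al. (2013) to exact queries.

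There are $N=\chi d$ groups. Draw $\theta\in\{0,1\}^N$ independently across blocks: within a block it is zero with probability $1/2$, and otherwise a uniformly random unit vector. Let $Z$ be an independent standard Gaussian vector in $\mathbb R^N$. Put
$$b=\sqrt{2\ln(4N)},\qquad \mu=8b/\alpha,\qquad f(A)=\langle b\mathbf 1+Z+\mu\theta,\ a(A)\rangle,$$
where $a(A)_g$ is the fraction of group $g$ contained in $A$. Feasible sets satisfy $\|a(T)\|_1\le d$.

Fix an $\alpha$-competitive algorithm with $q$ queries. Extend it to inputs with negative weights so that it always makes at most $q$ queries and returns a feasible set.

The event $\|Z\|_\infty\le b$ is independent of $\theta$ and has probability at least $1/2$. On this event, $f$ is monotone, some member of $\mathcal B$ has value at least $\mu\|\theta\|_1$, and $f(T)\le2bd+\mu\langle\theta,a(T)\rangle$. It follows that
$$\mathbb E\langle\theta,a(T)\rangle\ge\frac12\Big(\frac{\alpha d}2-\frac{2bd}\mu\Big)=\frac{\alpha d}8. \tag{6}$$

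We now bound the same quantity from above for each fixed seed. Orthonormalize the query vectors $a(A)$ as they arise, obtaining $\xi_1,\dots,\xi_q$. Set $\xi_t=0$ for a linearly dependent or missing query. The answers are equivalent to the numbers $\langle\xi_t,Z+\mu\theta\rangle$. By induction, given $\theta$ and the first $t-1$ answers, the component of $Z$ orthogonal to $\xi_1,\dots,\xi_{t-1}$ is still standard Gaussian. If $\xi_t\ne0$, the $t$th number is therefore conditionally normal with mean $\mu\langle\xi_t,\theta\rangle$ and variance $1$.

For a group $g$, consider the joint law of the transcript and of $\theta$ outside the block of $g$. Call it $\Pi_g^1$ when conditioned on $\theta_g=1$, and $\Pi_g^0$ when conditioned on that block being zero. The latter event has probability $1/2$, so the chain rule gives
$$\kappa_g:=\mathrm{KL}(\Pi_g^0\|\Pi_g^1)=\frac{\mu^2}2\,\mathbb E_{\Pi_g^0}\sum_t\xi_t(g)^2\le\mu^2\,\mathbb E\sum_t\xi_t(g)^2 .$$
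Thus $\sum_g\kappa_g\le\mu^2q$. By Pinsker's inequality,
$$\mathbb E_{\Pi_g^1}a(T)_g\le\mathbb E_{\Pi_g^0}a(T)_g+\sqrt{\kappa_g/2}\le2\,\mathbb E\,a(T)_g+\sqrt{\kappa_g/2}.$$
Summing over the groups and using Cauchy–Schwarz,
$$\mathbb E\langle\theta,a(T)\rangle=\frac1{2\chi}\sum_g\mathbb E_{\Pi_g^1}a(T)_g\le\frac d\chi+\mu\sqrt{\frac{dq}{8\chi}} .$$
Together with (6) and $\chi\ge16/\alpha$, this gives $q\ge\alpha^2\chi d/(32\mu^2)=\Omega(\alpha^4N/\log N)$. The second form follows from $d=\ln m/\ln\chi$. □

**Proof of Theorem 4(b).** We hide a candidate in the manner of Nemhauser & Wolsey (1978). Let $\psi(a)=e^{-a}$ on $[0,\delta]$ and $\psi(a)=e^{-\delta}(1+\delta-a)$ on $[\delta,1]$. This function is positive, decreasing, convex, and at most $e^{-a}$. Draw $O$ uniformly from $\mathcal B$. Writing $a=|A\cap O|/k$ and $c=|A\setminus O|/k$, define
$$f_O(A)=\min\{1-\delta,\ 1-\psi(a)e^{-c}\},\qquad f_0(A)=\min\{1-\delta,\ 1-e^{-|A|/k}\}.$$
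Both partial derivatives of $1-\psi(a)e^{-c}$ are nonnegative and nonincreasing in each variable. Hence $f_O$ is monotone submodular. Also $f_O(O)=1-\delta$, while $f_0\le1-1/e$ on feasible sets.

The two functions agree on $A$ unless $a>\delta$ and $|A|<k\ln(1/\delta)$. For a fixed $A$ of such a size, $da$ is a sum of $d$ independent variables in $[0,1]$, with mean at most $d\ln(1/\delta)/\chi$. The Chernoff bound gives
$$\Pr[a>\delta]\le\Big(\frac{e\ln(1/\delta)}{\delta\chi}\Big)^{\delta d}\le\chi^{-\delta d/2}=m^{-\delta/2}.$$
Comparing with the run on $f_0$, an algorithm with $q$ queries has expected value at most $1-1/e+qm^{-\delta/2}$. Competitiveness requires at least $(1-1/e+2\delta)(1-\delta)\ge1-1/e+\delta$. Hence $q\ge\delta m^{\delta/2}$. □

**Proof of Theorem 4(c).** The construction is related to the hide-and-seek problem of Shamir (2014). Let $q$ be large, and set
$$d=q^2,\qquad m=d^7,\qquad B=\chi d^92^q,\qquad \lambda=2^{-q}/d^2 .$$

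Choose $A_1,\dots,A_m\subseteq[B]$ independently and uniformly among the sets of size $B/\chi$. Call $j$ *bad* for $E\subseteq[B]$ if $|E\cap A_j|<(1-d^{-2})|E|/\chi$. By the Chernoff bound for sampling without replacement (Hoeffding, 1963), this has probability at most $\exp(-|E|/(2\chi d^4))$. The probability that some $E$ with $|E|\ge\lambda B$ has at least $m/d^2$ bad indices is therefore at most
$$\sum_{s\ge\lambda B}\Big(\frac e\lambda\Big)^s2^m\exp\Big(-\frac{ms}{2\chi d^6}\Big)\le2^m\sum_{s\ge\chi m}e^{-s}<1 .$$
Here we used $q^2/(2\chi)\ge1+\ln(e/\lambda)$, which holds for large $q$. Fix sets $A_j$ for which no such $E$ exists.

Let $\Omega$ consist of $d$ copies of $[B]$, and let $O_j$ be the union of the $d$ copies of $A_j$. Take $\mathcal H=\{O_1,\dots,O_m\}$ and $k=dB/\chi=q^{20}2^q$. Then $q=\Theta(\log k)$ and $m=q^{14}$.

The input is $f(A)=|A\cap\{Y_1,\dots,Y_d\}|$, where the $Y_i$ are independent and $Y_i$ lies in copy $i$. Under $\Pi_0$ each $Y_i$ is uniform on its copy. Under $\Pi_j$ it is uniform on its copy of $A_j$, so that $f(O_j)=d$.

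Fix the seed of an algorithm with at most $q$ queries. Its *extended transcript* records, for each query, which of the $Y_i$ it contains. The inputs that produce a given extended transcript form a product $E_1\times\dots\times E_d$. When the other coordinates are fixed, the possible sets $E_i$ partition copy $i$ into at most $2^q$ cells. Under $\Pi_0$ we thus have $\Pr[|E_i|<\lambda B]\le2^q\lambda=d^{-2}$. With probability at least $1-1/d$, all the $E_i$ have size at least $\lambda B$.

For such a transcript, all but a $1/d$ fraction of the indices $j$ are bad for none of the $E_i$. For these $j$, the probability of the transcript under $\Pi_j$ is at least $(1-d^{-2})^d\ge1-1/d$ times its probability under $\Pi_0$. The laws of the extended transcript under $\Pi_0$ and under $\frac1m\sum_j\Pi_j$ are therefore within total variation distance $3/d$. The transcript determines $f(T)$, because the output counts as a query.

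The algorithm itself sees only answers in $\{0,\dots,d\}$, so it has at most $(d+1)^q$ possible outputs. Under $\Pi_0$, the value of a fixed feasible set is a sum of $d$ independent indicators with mean at most $d/\chi$. Hoeffding's inequality and a union bound give
$$\Pr_{\Pi_0}[f(T)>2d/\chi]\le(d+1)^qe^{-2d/\chi^2}=o(1).$$
Under the mixture, then, $\mathbb E f(T)\le(2/\chi+o(1))d$, uniformly over seeds. For large $q$ this is less than $\alpha d$, and so $Q_\alpha(\mathcal H)>q$. □
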